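# The Cost of Higher Moments in Complete Cross-Validation for Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete cross-validation averages the accuracy of a classifier over all training sets of size $\alpha$ taken from $N$ items. For the 1-nearest-neighbor rule, Mullin and Sukthankar computed this mean in nearly quadratic time and proposed an extension to higher-order statistics. We study how efficient such an extension can be. For fixed $m\ge2$, the $m$-th moment can be approximated to any inverse-polynomial error in time $\tilde O(N^m(N/\alpha)^{m/2})$, and computed exactly in time $\tilde O(N^{(3m+1)/2})$.

Our main results are conditional lower bounds. For arbitrary similarity orderings and $\alpha=\lfloor N^\theta\rfloor$ with $0<\theta<1$, the first exponent is optimal for the variance under the Strong Exponential Time Hypothesis (SETH), and for the third moment under the 3-uniform hyperclique hypothesis. At any fixed training fraction, the exact mean requires exponent $2$ under SETH, and the exact variance requires exponent $10/3$ under the hyperclique hypothesis. These two bounds hold for two classes in Euclidean space, in a constant dimension that grows as the exponent is approached. For every $m\ge2$, improving either of our exponents would beat exhaustive search for cliques by a polynomial factor, which is known to be possible only through fast matrix multiplication.

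## 1. Introduction

The accuracy of a classifier is commonly estimated by training it on part of a labeled pool $S$ and testing it on the rest. The result depends on the split. *Complete cross-validation* removes this dependence by averaging over every training set of a given size $\alpha$.

Mullin and Sukthankar (2000) showed that for the 1-nearest-neighbor (1-NN) rule this average takes only $O(N^2\log N)$ operations, where $N=|S|$. Among the extensions they proposed were the use of spatial data structures, such as k-d trees, and the direct computation of higher-order statistics. We consider the moments of the accuracy over all splits of a fixed $S$. The variance is of particular interest, because it measures what complete cross-validation gains over a random split.

Table 1 summarizes the results. The cost of approximating the variance is $N^3/\alpha$, and that of the third moment is $N^{9/2}/\alpha^{3/2}$, with matching conditional lower bounds on the exponents. The exact variance is polynomially harder. Under SETH, no data structure gives the exact mean in time $O(N^{2-\varepsilon})$ in every fixed dimension.

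*Table 1.* Exponents of $N$. Here $0<\theta,\lambda<1$ are fixed rationals, and "approximate" means to any inverse-polynomial error. HC is the 3-uniform hyperclique hypothesis. The lower bounds for approximation allow arbitrary orderings. They also hold in Euclidean space if $\alpha$ is a large constant and $\theta$ is replaced by $0$. The exact lower bounds hold in Euclidean space. In both cases the dimension is a large constant.

| Task | Statistic | Upper bound | Lower bound | Clique barrier |
|---|---|---|---|---|
| Approximate, $\alpha=\lfloor N^\theta\rfloor$ | variance | $3-\theta$ | $3-\theta$ (SETH) | |
| | third moment | $(9-3\theta)/2$ | $(9-3\theta)/2$ (HC) | |
| | $m\ge2$ | $m(3-\theta)/2$ | $m(4-\theta)/3$ (HC) | $m(3-\theta)/2$ |
| Exact, $\alpha=\lfloor\lambda N\rfloor$ | mean | $2$ | $2$ (SETH) | |
| | variance | $7/2$ | $10/3$ (HC) | $7/2$ |
| | third moment | $5$ | $9/2$ (HC) | $5$ |
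| | $m\ge2$ | $(3m+1)/2$ | $4m/3$ (HC) | $(3m+1)/2$ |

The clique barrier, explained in Section 3, is weaker than a lower bound against all algorithms.

Later work gave exact formulas for other nearest neighbor averages (Steele, 2009; Celisse & Mary-Huard, 2011) and proved #P-hardness for a related average with weighted votes (Zhang et al., 2026). We know of no earlier bounds on the exponent of the higher moments over splits.

The closest technical work concerns arrangements of boxes. Once the moments are written geometrically, our upper bounds adapt Chan's (2013) algorithm for Klee's measure problem and the depth distribution algorithm of Barbay et al. (2017). Chan (2010) reduced clique detection to Klee's problem. Künnemann (2022) proved a tight hyperclique bound for it in three dimensions, and we reuse his ordering of variables. Barbay et al. also reduced matrix multiplication to planar depth distribution. We add two ingredients. The first is a dataset whose moment sums many such arrangements, one for each tuple of test items. The second is a way to make the number of items left available for training carry extra variables, although this number varies monotonically along each neighbor list.

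Section 2 derives a formula for the moments and gives the two algorithms. Section 3 states the lower bounds and develops a general technique for proving them. Section 4 applies it in five reductions, and Section 5 lists what remains open.

## 2. Moments of Empirical Accuracy

Each item $x\in S$ has a fixed list $x_0=x,x_1,\ldots,x_{N-1}$ of all items in order of decreasing similarity. For $1\le\alpha<N$ we use the following notation:

| Symbol | Meaning |
|---|---|
| $r_x(y)$ | Index of $y$ in the list of $x$ |
| $X(T)$ | Number of items of $S\setminus T$ that 1-NN trained on $T$ labels correctly |
| $A_m$ | Sum of $X(T)^m$ over all $T\subset S$ of size $\alpha$ |
| $\mu_m$ | The $m$-th moment of the accuracy, $A_m/\big(\binom N\alpha(N-\alpha)^m\big)$ |

Exact computation means returning $A_m$. Time is measured on a RAM with $O(\log N)$-bit words, $m$ is fixed, and $\tilde O$ hides powers of $\log N$. The input consists of the labels and either the lists or points of fixed dimension with $O(\log N)$-bit integer coordinates. Square brackets around a condition denote its indicator.

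**Theorem 1.** *For arbitrary lists, labels and $\alpha$:*

*(a) If $m\ge2$ and $p$ is fixed, $\mu_m$ can be computed to within $N^{-p}$ in time $\tilde O(N^m(N/\alpha)^{m/2})$.*

*(b) If $m\ge1$, $A_m$ can be computed in time $\tilde O(N^{(3m+1)/2})$.*

For $i\ge1$, let $I_x(i)$ indicate that $x_i$ has the label of $x$, and put $I_x(0)=0$. Let $E_i$ indicate that $T$ avoids $x_0,\ldots,x_i$. Then $x$ is a test item with nearest neighbor $x_i$ exactly when $E_{i-1}-E_i=1$. Since $E_{N-1}=0$, summation by parts shows that $x$ contributes
$$\sum_{i=0}^{N-2}\gamma_x(i)E_i,\qquad \gamma_x(i)=I_x(i+1)-I_x(i),$$
to $X(T)$. Expanding the $m$-th power and summing over $T$ first, as Mullin and Sukthankar do for $m=1$, gives
$$A_m=\sum_{x^1,\ldots,x^m\in S}\ \sum_{i_1,\ldots,i_m}\ \prod_{t=1}^m\gamma_{x^t}(i_t)\binom{D(i)}{\alpha},\qquad D(i)=\sum_{y\in S}\prod_{t=1}^m[i_t<r_{x^t}(y)].\tag{1}$$
For each tuple of test items, $D(i)$ is the number of orthants, out of $N$, that contain the point $i$.

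### 2.1 Algorithm 1: Approximate Moments

Write $u=N-D(i)$ for the number of items that $T$ must avoid. Then
$$w(u)=\binom{N-u}{\alpha}\Big/\binom N\alpha=\prod_{j=0}^{\alpha-1}\Big(1-\frac u{N-j}\Big),\qquad 0\le w(u)\le e^{-\alpha u/N}.$$
Equation 1 has at most $N^{2m}$ terms. We may therefore drop those with some $i_t\ge\ell$, where $\ell=\lceil(p+2m+1)(N/\alpha)\ln N\rceil$, at a cost of at most $N^{-p-1}$.

In the remaining terms $u\le m\ell$. The coefficient of $u^j$ in $w$ has magnitude at most $\eta^j/j!$, where
$$\eta=\sum_{j<\alpha}\frac1{N-j}\le\frac\alpha N(1+\ln N).$$
Since $\eta u=O(\log^2N)$, truncating $w$ at a suitable degree $J=O(\log^2N)$ costs at most another $N^{-p-1}$.

It now suffices to compute, for each tuple of test items,
$$\sum_i\prod_t\gamma_{x^t}(i_t)\,z^{D(i)}\tag{2}$$
over the truncated range in the ring $\mathbb Z[v]/(v^{J+1})$, with $z=1+v$. Its coefficients determine the weighted sum of every polynomial in $D$ of degree at most $J$. At most $m\ell$ orthants are nonconstant on the range, and the others contribute a common power of $z$.

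We evaluate Equation 2 by Chan's recursion, allowing the weights on each axis to be ring elements.

1. Discard orthants that vanish on the current box. Multiply each orthant with at most one nonconstant factor into the weights of one axis.
2. Merge consecutive indices that no remaining threshold separates, adding their weights. If no orthant remains, return the product of the $m$ weights.
3. Call a pair $s<t$ of nonconstant factors of an orthant a *face*, and give it mass $2^{(s+t)/m}$. Split axis 1 at the weighted median of the thresholds of the faces with $s=1$, if there are any. Renumber the axes $1,2,\ldots,m$ as $m,1,\ldots,m-1$. Recurse on the parts and add the results.

#### 2.1.1 Complexity Analysis

After Step 2, a problem of total mass $W$ has size $O(W+1)$. Each part retains at most half the mass of the faces with $s=1$. Renumbering multiplies the mass of these faces by $2^{1-2/m}$, and that of the others by $2^{-2/m}$. Ring operations take polylogarithmic time, so
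$$\mathrm{time}(W)\le2\,\mathrm{time}(2^{-2/m}W)+\tilde O(W).$$
For $m\ge2$ this gives $\tilde O(W^{m/2})$. There are $N^m$ tuples, each with $W=O(\ell)$. The rank tables and the needed coefficients of $w$ take time $\tilde O(N^2)$. This proves Theorem 1(a).

### 2.2 Algorithm 2: Exact Moments

Here we compute Equation 2 in $\mathbb Z[z]$ over the full range, using the partition of Overmars and Yap (1991). Let $b=\lceil\sqrt N\rceil$. Having chosen intervals $B_1,\ldots,B_{t-1}$ on the first $t-1$ axes, cut axis $t$ at the multiples of $b$. Cut it also at $r_{x^t}(y)$ whenever $r_{x^s}(y)\in B_s$ for some $s<t$. Ranks within a list are distinct, so this makes $O(b)$ intervals.

In each resulting cell, every orthant has at most one nonconstant factor. Hence $D(i)=D_0+\sum_tD_t(i_t)$ with $0\le D_t\le b$. The cell contributes $z^{D_0}$ times a product of $m$ polynomials of degree at most $b$.

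#### 2.2.1 Complexity Analysis

In a cell, the $D_t$ are found by scanning the $O(b)$ items whose ranks fall in its sides. One query to a range tree then gives $D_0$, and fast polynomial multiplication takes time $\tilde O(b)$. There are $O(b^m)$ cells for each of the $N^m$ tuples. We add all the polynomials and replace $z^D$ by $\binom D\alpha$, the last step taking time $\tilde O(N^2)$. This proves Theorem 1(b).

## 3. Lower Bound Analysis

All our reductions start from one problem. An instance of $\mathrm{CSP}(h,k)$ has $k$ variables with values in $\{1,\ldots,n\}$, and a table of allowed values for each set of $h$ variables. The task is to decide whether some assignment satisfies every table. We say that *arity $h$ admits savings $\delta$* if $\mathrm{CSP}(h,k)$ is solvable in time $O(n^{(1-\delta)k})$ for infinitely many fixed $k$.

- **SETH** (Impagliazzo & Paturi, 2001) asserts that there is no $\delta>0$ such that, for every $h$, $h$-SAT on $v$ variables is solvable in time $O(2^{(1-\delta)v})$. Grouping the variables into $k$ blocks, as in Williams (2005), gives a CSP with $n=2^{\lceil v/k\rceil}$. So SETH forbids a common positive saving for all arities.
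- The **3-uniform hyperclique hypothesis** (Lincoln et al., 2018) asserts that for no $k>3$ and $\varepsilon>0$ can $k$-cliques in $n$-vertex 3-uniform hypergraphs be detected in time $O(n^{k-\varepsilon})$. It forbids any positive saving for arity 3.
- Arity 2 includes ordinary clique detection. It admits savings (Nešetřil & Poljak, 1985), but the known algorithms rest on fast matrix multiplication. We call an elementary reduction from arity 2 a **clique barrier**. It suggests that an improvement needs comparable algebraic methods, but does not exclude one.

*Table 2.* The five reductions.

| Reduction | Moment | Exponent $\kappa$ | Arity $h$ |
|---|---|---|---|
| 1 | $m\ge1$ | $m+1$ | any |
| 2 | $m\ge2$ | $m+m/h$ | 2 or 3 |
| 3 | $m=3$ | $9/2$ | 3 |
| 4 | $m\ge2$ | $(3m+1)/2$ | 2 |
| 5 | $m=2$ | $10/3$ | 3 |

**Theorem 2.** *Fix a row of Table 2, $\varepsilon>0$ and a rational $0<\lambda<1$. Suppose that for every fixed $d$, $A_m$ with $\alpha=\lfloor\lambda N\rfloor$ can be computed in time $O(N^{\kappa-\varepsilon})$ on two-class Euclidean datasets in $\mathbb R^d$ whose lists have no ties. Then arity $h$ admits savings $\delta(m,\varepsilon)>0$. For rows 1–3, the conclusion also follows if such an algorithm exists instead for every fixed $d$ and every fixed $\alpha$.*

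**Theorem 3.** *Fix one of rows 1–3 with $m\ge2$, $\varepsilon>0$ and a rational $0<\theta<1$. Put $\kappa'=m+(1-\theta)(\kappa-m)$. Suppose that for every fixed $p$, $\mu_m$ with $\alpha=\lfloor N^\theta\rfloor$ can be computed to within $N^{-p}$ in time $O(N^{\kappa'-\varepsilon})$, for two classes and arbitrary lists. Then arity $h$ admits savings $\delta(m,\theta,\varepsilon)>0$.*

For fixed $\alpha$, an approximation to within $N^{-\alpha-m-1}$ determines $A_m$, so the last part of Theorem 2 covers approximation too. The bounds in Table 1 for $m=2,3$ apply equally to raw and central moments, because Theorem 1 supplies the lower moments in polynomially less time.

### 3.1 Datasets that Count

Fix integers $n,q,\ell\ge1$, with $q$ constant. A *state* consists of $m$ *words* $x^t\in\{1,\ldots,n\}^q$ and $m$ *positions* $\tau_t\in\{0,\ldots,\ell-1\}$. We write $|\tau|=\sum_t\tau_t$.

A *corner* consists of partial assignments $\pi_t$ to the digits of the words, and thresholds $a_t\in\{0,\ldots,\ell\}$. It is *active* in a state if, for every $t$, the word $x^t$ agrees with $\pi_t$ and $\tau_t\ge a_t$. For a multiset $U$ of corners, $D_U$ denotes the number that are active.

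**Lemma 1.** *Let $N=mn^q+2m\ell+|U|$ and $2m\le\alpha<N$. In time $\tilde O(N)$ one can construct $2^m$ two-class datasets of size $N$ in dimension $m(2q+2)+1$, with no ties in any list, whose values of $A_m$ determine*
$$Z(U)=\sum_{\text{states}}\binom{D_U+2|\tau|}{\alpha-2m}.\tag{3}$$

*Proof.* We create a *query* site for each pair $(t,x)$, a *marker* site for each pair $(t,\tau)$, and one site for each corner. We call $t$ the group of the query or marker.

*Scores.* Query $(t,x)$ gives the score $2\tau$ to marker $(t,\tau)$ and the score $-1$ to markers of other groups. To a corner it gives
$$2a_t-1+2\ell\sum_{j\in\operatorname{dom}\pi_t}(x_j-\pi_t(j))^2.$$
This number is odd. It is below $2\tau$ exactly when $x$ agrees with $\pi_t$ and $\tau\ge a_t$.

*Coordinates.* Let $\hat x=(x_1,\ldots,x_q,x_1^2,\ldots,x_q^2)$ and $L=8qn^2$, so that $\|\hat x\|\le L/4$. For a given non-query site and group $t$, the score has the form $f_0+f\cdot\hat x$ with integer coefficients. Place the site at the point $\psi$ whose $t$-th block of coordinates is $(f_0,Lf)$, for each $t$.

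Let $\Lambda=1+\max\|\psi\|^2$. Place query $(t,x)$ at $\Lambda\phi$, where $\phi$ has $t$-th block $(L,\hat x)$ and is zero elsewhere. Then
$$\|\Lambda\phi-\psi\|^2=\Lambda^2\|\phi\|^2-2\Lambda L\cdot\mathrm{score}+\|\psi\|^2,$$
so a site with a higher score is strictly nearer.

In units of $\Lambda\|\phi\|$, queries of the same group lie within distance $1/2$. Non-query sites lie at distances between $7/8$ and $9/8$. Queries of other groups lie at distance at least $\sqrt{1+16/17}>9/8$.

*Ties.* Number the sites $b=1,\ldots,B$ and let $z_b=b+2Bb^2$. These numbers contain no three-term progression: $z_b+z_{b'}=2z_c$ forces both $b+b'=2c$ and $b^2+b'^2=2c^2$. Multiply all coordinates by $z_B$ and append the coordinate $z_b$ to site $b$. Strict comparisons are preserved, and each site now sees all the others at distinct positive distances.

*Labels.* Fix signs $s\in\{-1,1\}^m$. Multiply all coordinates by $4m$ and append $m$ new ones. They equal $1$, with two exceptions:

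- Queries of group $t$ have $s_t$ in the $t$-th new coordinate.
- Each marker of group $t$ is replaced by two *twins*, which have $1$ and $-1$ there.

The twins with $-1$ form one class, and all other items form the second. The new coordinates add at most $4m$ to a squared distance, so the order of the sites is unchanged. The only effect of $s_t$ on the lists is to order the twins of each marker of group $t$ in the lists of the queries of group $t$. All coordinates have $O(\log N)$ bits.

*Counting.* Let $G_t(T)$ count the pairs $(x,\tau)$ for which $T$ contains both twins of $(t,\tau)$, but contains neither the query $(t,x)$ nor any item that precedes those twins in its list. Then
$$X_s(T)=X_{(-1,\ldots,-1)}(T)+\sum_{t:\,s_t=1}G_t(T),$$
and taking a finite difference in each sign gives
$$\sum_s\Big(\prod_ts_t\Big)X_s(T)^m=m!\prod_tG_t(T).$$

Expand the product on the right over states and sum over $T$. For a given state, $T$ must contain the $2m$ chosen twins and no query. Its other members may be any of the active corners and, in each group $t$, any of the $2\tau_t$ twins with smaller position. The sum is therefore $m!\,Z(U)$. ∎

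### 3.2 Tests and Signatures

For a function $f$ of the positions, extended by zero to negative arguments, put
$$\Delta f(a)=\sum_{e\in\{0,1\}^m}(-1)^{|e|}f(a-e),\qquad\text{so that}\qquad f(\tau)=\sum_{a\le\tau}\Delta f(a).$$
Let $\mathcal C$ be a multiset of position vectors. A *test on $\mathcal C$* is a $0/1$ function of the state, computable in polylogarithmic time, with two properties. It reads a fixed set of at most $h$ word digits. For each value of these digits, its difference $\Delta$ vanishes outside $\mathcal C$.

A state *passes* a collection of tests if all of them return $0$. Its *signature* is
$$\Phi(\tau)+|\tau|,\qquad\text{where }\Phi(\tau)=|\{a\in\mathcal C:a\le\tau\}|,$$
counted with multiplicity.

**Lemma 2.** *Consider a constant number $J$ of tests on $\mathcal C$, and let $M=n^q+\ell+n^h|\mathcal C|$. Each of the following takes $O(1)$ evaluations of $A_m$ on datasets from Lemma 1 of size $\tilde O(M)$, and $\tilde O(M^{3/2})$ further time:*

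*(a) counting the passing states, using $\alpha=J+2m$;*

*(b) listing the signatures of the passing states, using $\alpha=\lfloor\lambda N\rfloor$.*

*Proof.* Let $V\in\{0,\ldots,J\}$ be the sum of the tests. Each test is a combination of at most $n^h|\mathcal C|$ corners, with integer coefficients of magnitude at most $2^m$. Thus $V=D_{U^+}-D_{U^-}$ for multisets of size $O(M)$.

(a) Take $\beta_1$ copies of $U^+$, $\beta_2$ copies of $U^-$ and $\beta_3$ corners that are always active. Equation 3 is then a polynomial in $\beta$ of degree $J$, which we interpolate from $\{0,\ldots,J\}^3$. Its homogeneous part of degree $J$ is
$$\frac1{J!}\sum_{\text{states}}(\beta_1D_{U^+}+\beta_2D_{U^-}+\beta_3)^J.$$
Substituting $\beta=(1,-1,y)$ and comparing powers of $y$ gives $\sum V^j$ for all $j\le J$. These determine $\sum\prod_{j=1}^J(1-V/j)$, which is the number of passing states.

(b) Summing a corner over all values of the digits it reads gives $[\tau\ge a]$. Hence adding $2^m\Phi$ to a test makes all its coefficients nonnegative. Also, $|\tau|$ is a sum of $m(\ell-1)$ corners. Let $Q=2^mJ+1$. For any integers $\rho\ge1$ and $P\ge0$ we can thus build $U$, of size $P+O(\rho M)$, with
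$$D_U=P+\rho(V+Q\Phi)+(\rho Q-2)|\tau|.$$
Then
$$D_U+2|\tau|=P+\rho F,\qquad F=V+Q(\Phi+|\tau|).$$

Let $\Sigma\le M^{2m}$ be the number of states. Choose $\rho=O(\log M)$ with $(1+\lambda/2)^\rho>\Sigma$. Then choose $P=\tilde O(M)$ so that $P\ge\lambda N$. With $\alpha'=\alpha-2m$, Equation 3 becomes
$$Z=\sum_FH_Fw_F,\qquad w_F=\binom{P+\rho F}{\alpha'},$$
where $H_F$ counts the states with value $F$.

For $P<y\le N$ and large $N$,
$$\binom y{\alpha'}\Big/\binom{y-1}{\alpha'}=\frac y{y-\alpha'}\ge1+\frac\lambda2.$$
So $w_F>\Sigma w_{F-1}$, and division with remainder, from the largest $F$ downward, recovers every $H_F$. A state passes exactly when $Q$ divides $F$, and its signature is then $F/Q$.

With schoolbook arithmetic this decoding takes time $\tilde O(N^2)$. To accelerate it, process blocks of $\lceil\sqrt N\rceil$ consecutive indices. In a block with least index $F_0$, the ratios $w_F/w_{F_0}$ have numerators and a common denominator $c$ of $\tilde O(\sqrt N)$ bits. If $Z'$ is the current remainder, dividing the integer $\lfloor cZ'/w_{F_0}\rfloor$ successively by these numerators gives the same quotients. Each block thus needs $O(\sqrt N)$ operations on numbers of $\tilde O(\sqrt N)$ bits and $O(1)$ operations on numbers of $\tilde O(N)$ bits. With fast integer arithmetic, the total is $\tilde O(N^{3/2})$. ∎

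## 4. Hardness Results

In every reduction, the $mq$ digits of the words represent distinct CSP variables. The positions hold $(\kappa-m)q$ more, so $k=\kappa q$. A test for a constraint returns $1$ if the constraint is violated, or if the digits it reads are not a valid encoding.

In Reductions 1–3, positions are written in base $n$, most significant digit first, with one variable per digit. If a test reads only the first $g_t$ digits of each $\tau_t$, its difference is supported on a grid of $n^{g_1+\cdots+g_m}$ points. We take $\mathcal C$ to be the union of these grids. The CSP will be satisfiable exactly when some state passes, so either part of Lemma 2 decides it.

### 4.1 Reduction 1: Arbitrary Arity

Let $\ell=n^q$. Store $q$ variables in $\tau_1$ and ignore the other positions. Use one test for each constraint. Then $|\mathcal C|\le n^q$ and $k=(m+1)q$.

### 4.2 Reduction 2: Arity Two or Three

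Let $q=hg$ and $\ell=n^g$. Store $g$ distinct variables in each position. A constraint reads at most $h$ positions, so $|\mathcal C|=O(n^q)$. Here $k=(m+m/h)q$.

### 4.3 Reduction 3: The Third Moment

Let $m=h=3$, $q=2g$ and $\ell=n^{2g}$. Take three blocks $B_1,B_2,B_3$ of $g$ variables, indexed modulo 3. Following Künnemann (2022), let $\tau_t$ hold $B_t$, followed by $B_{t+1}$ in reverse order.

The $j$-th variable of $B_{t+1}$ is digit $j$ of $\tau_{t+1}$ and digit $2g+1-j$ of $\tau_t$. We test the equality of these two copies, which reads $2g+1$ position digits.

A constraint that meets at most two blocks can be read from one position. Otherwise it involves variable $j_t$ of $B_t$ for each $t$. Choose $t$ so that $j_{t+1}$ is largest. The first $2g+1-j_{t+1}$ digits of $\tau_t$ and the first $j_{t+2}$ digits of $\tau_{t+2}$ contain all three variables, and they number at most $2g+1$. Thus $|\mathcal C|=O(n^{q+1})$ and $k=9g$.

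### 4.4 Reduction 4: Exact Moments

We now use the signature to fit in one more block of variables. Let $R=(mn+1)^g$. For $\xi\in\{1,\ldots,n\}^g$, let $\langle\xi\rangle$ be the integer with digits $\xi$ in base $mn+1$. A sum of up to $m$ such codes has no carries and is less than $R$.

Two facts will be needed. First, if a vector on a sphere is the average of vectors on the same sphere, then all of them are equal. This is Behrend's (1946) observation, used to enforce consistency in reductions by Abboud et al. (2014), among others. Second, any nondecreasing integer function of one position that vanishes at zero can be added to $\Phi$. It suffices to put points on the corresponding axis, as many in total as its maximum.

Let $h=2$, $q=2g$ and $\ell=R^2$. Write $\tau_t=Ri_t+j_t$ with $0\le i_t,j_t<R$. The positions hold blocks $u_1,\ldots,u_m,\xi$ of $g$ variables each, so $k=(3m+1)g$. Position $t$ holds $u_t$ and its own copy $\xi_t$ of $\xi$.

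We repeat the construction for each integer $\nu\le gn^2$. Tests on single positions require
$$i_t=\langle u_t\rangle,\qquad j_t=\langle\xi_t\rangle\ \ (t<m),\qquad j_m=R-1-(m-1)\langle\xi_m\rangle,\qquad\|\xi_t\|^2=\nu.$$
By the first fact, the copies are all equal exactly when $\sum_tj_t=R-1$.

A constraint between $u_s$ and $u_t$, with $s\ne t$, reads only $i_s$ and $i_t$. Every other constraint can be read from the words and one position, using the copy of $\xi$ held there. All these are tests on the multiset $\mathcal C$ consisting of:

1. the origin and every other point on an axis, once each;
2. every point with exactly two nonzero coordinates, both multiples of $R$, twice each;
3. further axis points that add $i_t^2+2mRi_t$ to $\Phi$, for each $t$.

Its size is $O(R^2)=O(n^q)$. The first part contributes $1+|\tau|$ to $\Phi$, and the second contributes $2\sum_{s<t}i_si_t$. The third completes the square. With $\sigma=\sum_ti_t$, the signature is
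$$1+\sigma^2+2(m+1)R\sigma+2\sum_tj_t.$$
The last term is less than $2mR$, so the signature determines $\sigma$ and $\sum_tj_t$. The CSP is satisfiable exactly when, for some $\nu$, a signature listed by Lemma 2(b) has $\sum_tj_t=R-1$.

### 4.5 Reduction 5: The Exact Variance

Let $m=2$, $h=3$, $q=3g$ and $\ell=R^3$, with codes as in Section 4.4. Write $\tau_t=R^2i_t+Rv_t+j_t$ with $0\le i_t,v_t,j_t<R$. The positions hold blocks $u_1,u_2,\zeta,\xi$ of $g$ variables each, so $k=10g$.

For each $\nu\le gn^2$, tests on single positions require
$$i_t=\langle u_t\rangle,\qquad v_1=\langle\zeta_1\rangle,\qquad v_2=R-1-\langle\zeta_2\rangle,\qquad j_t=\langle\xi_t\rangle,\qquad\|\xi_t\|^2=\nu.$$
One further test requires $v_1+v_2=R-1$, which makes the two copies of $\zeta$ equal. The constraints fall into three types:

1. A constraint that avoids $u_1$ or avoids $u_2$ is tested on the words and one position.
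2. A constraint that meets both, but avoids $\xi$, is tested on the words and $i_1,v_1,i_2,v_2$. We make this test return $1$ whenever $v_1+v_2\ne R-1$.
3. Each remaining constraint has one variable in each of $u_1,u_2,\xi$. It will be checked from the signature.

The tests that read both positions depend on them only through $a_t=Ri_t+v_t$. They equal $1$ unless $a_1+a_2\equiv-1\pmod R$. Off the axes, their differences are therefore supported on
$$\mathcal C_0=\{(Ra_1,Ra_2):1\le a_1,a_2<R^2,\ \ a_1+a_2\equiv-1,0,1\pmod R\}.$$
This set has only $O(R^3)$ points.

In a passing state, $v_1,v_2\ge1$ and $v_1+v_2=R-1$. Split each range $1,\ldots,Ri_t+v_t$ into $i_t$ full periods and a remainder. This shows that the number of points $a\in\mathcal C_0$ with $a\le\tau$ is
$$3(Ri_1i_2+i_1v_2+i_2v_1)+1.$$

Let $\mathcal C$ contain $\mathcal C_0$ twice, and the origin and all other axis points once. Include further axis points that add to $\Phi$ the nondecreasing functions $2Ri_1$ and $3Ri_t^2+6i_tv_t$ for $t=1,2$. Then $|\mathcal C|=O(R^3)=O(n^q)$. With $\sigma=i_1+i_2$, the signature of a passing state is
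$$3+2R(R-1)+3R\sigma^2+(2R^2+6R-6)\sigma+2(Ri_1+j_1+j_2).$$
Since $j_1+j_2<R$ and $i_1<R$, the signature determines $\sigma$, $i_1$ and $j_1+j_2$. It thus determines $u_1$, $u_2$ and $\xi=(\xi_1+\xi_2)/2$.

The equality $\|\xi\|^2=\nu$ holds exactly when $\xi_1=\xi_2=\xi$. We accept if, for some $\nu$, a listed signature satisfies this equality and all constraints of the third type. This happens exactly when the CSP is satisfiable.

### 4.6 Complexity Analysis

In all five reductions, $\ell=O(n^q)$ and $|\mathcal C|=O(n^{q+1})$. Hence $M=O(n^{q+h+1})$, and Lemma 2 is applied $O(n^2)$ times. Each of the $\tilde O(M)$ signatures in a list is decoded in polylogarithmic time.

We may assume $\varepsilon\le1/2$, so that $\kappa-\varepsilon\ge3/2$. The total time is then
$$\tilde O\big(n^{2+(q+h+1)(\kappa-\varepsilon)}\big).$$
Since $k=\kappa q$, this is $O(n^{(1-\delta)k})$ with $\delta=\varepsilon/(2\kappa)$ for all sufficiently large admissible $q$. This proves Theorem 2.

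The clique barriers come from Reductions 2 and 4 with $h=2$. There $\kappa\ge3$, so schoolbook arithmetic suffices throughout the reduction.

### 4.7 Intermediate Training Sizes

To prove Theorem 3, take one of Reductions 1–3. Keep its positions, but lengthen the words to
$$q'=\lceil(q+h+2)/(1-\theta)\rceil$$
digits. There are now $k=mq'+(\kappa-m)q=\kappa'q'-O(1)$ variables, where the $O(1)$ is bounded independently of $q$. The sum of the $J$ tests is still $V=D_{U^+}-D_{U^-}$ with $|U^\pm|=O(n^{q+h+1})$.

Fix a constant $J'\ge J$. For $\beta\in\{0,\ldots,J'\}^3$, take $\beta_1$ copies of $U^+$, $\beta_2$ copies of $U^-$ and $\beta_3$ corners that are never active. Pad with corners that are always active until $N=(m+1)n^{q'}$. Build the lists of Lemma 1, and in the list of each query move all other queries to the end. This takes time $\tilde O(N^2)$.

The counting argument of Lemma 1 still applies, except that only the $m$ chosen queries are now excluded from $T$. Let $\bar D^\pm=|U^\pm|-D_{U^\pm}$. A state excludes
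$$u=u_0+\beta_1\bar D^++\beta_2\bar D^-+\beta_3$$
items, where $u_0=m+2\sum_t(\ell-1-\tau_t)$. The signed sum of the $2^m$ values of $\mu_m$ therefore equals a known factor, at least $N^{-3m}$, times $\sum_{\text{states}}w(u)$, where now
$$w(u)=\prod_{j=0}^{\alpha-2m-1}\Big(1-\frac u{N-2m-j}\Big).$$

By the choice of $q'$, $u\alpha/N=O(1/n)$. Differentiating the product shows that, on this range, for each fixed $j$ and large $n$,
$$\tfrac12N^{-j}\le(-1)^jw^{(j)}(u)\le(2\alpha/N)^j.$$
Expand $w$ about $u_0$ to order $J'$. The remainder is $O(n^{-J'-1})$ for each of at most $N^{2m}$ states. The summed Taylor polynomials form a polynomial in $\beta$ whose homogeneous part of degree $J$ is
$$\frac1{J!}\sum_{\text{states}}w^{(J)}(u_0)\,(\beta_1\bar D^++\beta_2\bar D^-+\beta_3)^J.$$
With $J'$ and $p$ sufficiently large constants, interpolation recovers its coefficients to any prescribed inverse-polynomial error.

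Substitute $\beta=(-1,\,1,\,|U^+|-|U^-|+y)$. This turns the bracket into $V+y$ and amplifies errors by at most $N^{O(J)}$. As in Lemma 2(a), we obtain
$$\sum_{\text{passing states}}|w^{(J)}(u_0)|$$
to within $N^{-J}/8$. This sum is zero if the CSP is unsatisfiable, and at least $N^{-J}/2$ otherwise.

Since $\kappa'>2$, we may assume $\kappa'-\varepsilon>2$. The total time is then $O(n^{q'(\kappa'-\varepsilon)})$. For large $q$ this gives savings $\varepsilon/(2\kappa')$, which proves Theorem 3.

## 5. Conclusion

The counting method of Mullin and Sukthankar extends to every fixed moment of 1-NN accuracy, but its exponent grows with the order. At a fixed training fraction, the variance can be approximated in nearly the time of their algorithm for the mean. Under the hyperclique hypothesis, its exact value requires exponent at least $10/3$. For $\alpha=\lfloor N^\theta\rfloor$ and arbitrary orderings, our approximation algorithm has the optimal exponent for the variance under SETH, and for the third moment under the hyperclique hypothesis.

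Several questions remain open:

- **The exact variance.** For unrestricted algorithms we have not closed the gap between $10/3$ and $7/2$.
- **Higher orders.** For approximation with $m\ge4$, and exact computation with $m\ge3$, only the clique barrier matches our upper bounds. Gorbachev and Künnemann (2023) study a similar gap for Klee's measure problem.
- **Low dimensions.** The dimension in Theorem 2 depends on $\varepsilon$. The exponents on the line and in the plane are not determined here.
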